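\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,times,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ta}{\mathrm{a}}
\newcommand{\ts}{\mathrm{s}}
\newcommand{\cL}{\mathcal{L}}

\title{\Large \bf When Altruism Improves Congestion in Series-Parallel Networks:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altruistic drivers choose routes by marginal cost, while selfish drivers choose them by travel time.
Hill and Brown state that, in a series-parallel network with every route open to every driver, turning a small mass of altruists selfish cannot lower total latency at equilibrium.
We show that this statement is false, already with five edges and affine latencies, so it has no proof at full strength.
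We then give a short, self-contained proof of the statement for \emph{serially linearly independent} networks, again with every route open to everyone.
The proof covers all nondecreasing, convex, continuously differentiable latencies, all equilibria, and changes of any size in the altruistic fraction.
The restriction on topology cannot be relaxed: every other series-parallel network carries an affine counterexample.
\end{abstract}

\section{INTRODUCTION}\label{sec:Intro}

Drivers who minimize their own travel time ignore the delay they cause to others, and the resulting traffic can be inefficient~\cite{Roughgarden}.
The operator of an autonomous fleet can make its vehicles \emph{altruistic} by adding this delay to the cost they minimize.
When latencies are convex and every vehicle behaves in this way, equilibrium traffic is optimal.
When only some do, the remaining \emph{selfish} drivers react, and their reaction can outweigh the benefit~\cite{Brown}.
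Such an outcome is called \emph{perverse}.

It is natural to ask which networks exclude perversity.
Hill and Brown~\cite[Theorem 3.1]{HB} propose an answer for series-parallel networks whose latencies are polynomials with nonnegative coefficients.
They state that if both types can use every route, then a small decrease in the altruistic fraction never decreases total latency.

The aim of this paper is a simple proof of that guarantee.
\emph{In its stated generality the guarantee is false}, so we prove it for a smaller class of networks and show that no other series-parallel network can be added to the class.
With every route open to both types, we establish the following.
\begin{enumerate}
\item Theorem~\ref{thm:Main}: on a serially linearly independent network with nondecreasing, convex, continuously differentiable latencies, equilibrium total latency is nonincreasing in the altruistic fraction.
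The proof follows the signs of two functions on a tree.
\item Theorem~\ref{thm:Converse}: every other series-parallel network has affine latencies for which altruistic fraction $0.115$ is strictly worse than every smaller fraction, including zero.
This refutes~\cite[Theorem 3.1]{HB}.
\end{enumerate}

\noindent\textit{Organization:}
The model and earlier work appear in Section~\ref{sec:Model}, and the two theorems in Section~\ref{sec:Contribution}.
We prove the first in Section~\ref{sec:Proof} and the second in Section~\ref{sec:Counter}, and close in Section~\ref{sec:Conclusion}.
The lemmas are proved in the Appendix.

\section{Model and Related Work}\label{sec:Model}

\subsection{Routing Problem}

A network has vertices $V$, edges $E$, an origin $o$ and a destination $t$.
Its \emph{routes} are the simple paths from $o$ to $t$, viewed as sets of edges, and $\mathcal{R}$ is the set of routes.
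All networks below are \emph{series-parallel}, meaning that they are built from single edges by series and parallel composition.

Traffic consists of an altruistic mass $r^\ta$ and a selfish mass $r^\ts=1-r^\ta$.
Throughout, both types may use all of $\mathcal{R}$.
In the terminology of~\cite{HB}, every game here is \emph{symmetric} and \emph{Braess-resistant}.
A \emph{flow} $x$ assigns mass $x_p^\theta\ge0$ of type $\theta\in\{\ta,\ts\}$ to each route $p$, with $\sum_p x_p^\theta=r^\theta$.
We put $x_p=x_p^\ta+x_p^\ts$, $x_e^\theta=\sum_{p\ni e}x_p^\theta$ and $x_e=x_e^\ta+x_e^\ts$.

Each edge has a latency $\ell_e:[0,1]\to[0,\infty)$ that is nondecreasing, convex and continuously differentiable.
This includes the polynomials allowed in~\cite{HB}, constants among them.
The \emph{total latency} is
\begin{equation}
\cL(x)=\sum_{e\in E}x_e\ell_e(x_e).
\end{equation}

\subsection{Heterogeneous Routing Game}

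The two types assign an edge with load $y$ the costs
\begin{equation}
\ell_e^\ts(y)=\ell_e(y),\qquad \ell_e^\ta(y)=\ell_e(y)+y\ell_e'(y).
\end{equation}
Let $\ell_p^\theta(x)=\sum_{e\in p}\ell_e^\theta(x_e)$ and $\Lambda_\theta(x)=\min_{p\in\mathcal{R}}\ell_p^\theta(x)$.
A flow is a \emph{Nash flow} if, for all $\theta$ and $p$,
\begin{equation}\label{eq:Nash}
x_p^\theta>0\ \Longrightarrow\ \ell_p^\theta(x)=\Lambda_\theta(x).
\end{equation}
Nash flows exist~\cite{MasColell}, but need not be unique.

We use two elementary properties of these costs.
First, $y\ell_e'(y)$ is nondecreasing, so $\ell_e^\ta$ is nondecreasing and its antiderivative $y\ell_e(y)$ is convex.
Second, for loads $y<z$, either both costs are strictly larger at $z$ than at $y$, or
\begin{equation}\label{eq:flat}
\ell_e^\ts(y)=\ell_e^\ts(z)=\ell_e^\ta(y)=\ell_e^\ta(z).
\end{equation}
Indeed, the first alternative holds if $\ell_e(y)<\ell_e(z)$, and otherwise $\ell_e'$ vanishes on $[y,z]$.

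We compare two games $G$ and $\tilde G$ that differ only in their altruistic masses, which satisfy $0\le\tilde r^\ta<r^\ta\le1$.
Their Nash flows are written $x$ and $\tilde x$.
The assertion of~\cite[Theorem 3.1]{HB} is that $\cL(x)\le\cL(\tilde x)$ whenever the latencies are polynomials with nonnegative coefficients and $r^\ta-\tilde r^\ta$ is smaller than every positive $x_p^\ta$.

\subsection{Related Work}

The closest result is due to Sekar, Zheng, Ratliff and Zhang~\cite{Sekar}.
It implies that, on serially linearly independent networks with affine latencies, a mixed population does at least as well as a wholly selfish one.
They also report examples of increased cost outside their hypotheses, so we do not claim to be first in identifying this class as the relevant one.
The comparison with a wholly selfish population is also known for parallel networks~\cite{BrownMarden}.
Yi and Wei~\cite{YiWei} prove it for bundles of parallel edges joined in series, with shifted monomial latencies of a common degree.
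Theorem~\ref{thm:Main} compares any two altruistic fractions and requires no particular functional form.
For a different model, in which a fleet minimizes its own total delay, Toso et al.~\cite{Toso} prove monotonicity in the fleet share on parallel networks under regularity assumptions.

Linearly independent networks and their description by trees go back to Holzman and Law-yone~\cite{Holzman}.
Lemma~\ref{lem:Tree} is a form of the flow comparison and exchange properties used in~\cite{Milchtaich,Fujishige}.
Acemoglu et al.~\cite{Acemoglu} introduced series of such networks to characterize the informational Braess paradox.
Our five-edge graph, the structural fact behind Lemma~\ref{lem:Contains}, and the device of padding an example with zero-cost edges come from their work.
We reprove the graph facts that we need.

Two ideas come from~\cite{HB} itself: the equilibrium costs of the two types should move in opposite directions, and a first-order bound on $\cL$ should finish the argument.
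What we add is a way to propagate the first idea from one vertex of a tree to all the others.

\section{Contribution: The Guarantee Holds Exactly on Serially Linearly Independent Networks}\label{sec:Contribution}

The correction consists of limiting where series composition may occur.

\begin{definition}\label{def:LI}
A network is \emph{linearly independent} (LI) if it is a single edge, two LI networks in parallel, or an LI network in series with a single edge, in either order.
\end{definition}

\begin{definition}\label{def:SLI}
A network is \emph{serially linearly independent} (SLI) if it consists of one or more LI networks in series.
\end{definition}

\begin{theorem}\label{thm:Main}
Suppose the network is SLI, both types may use every route, and the latencies are nondecreasing, convex and continuously differentiable.
If $\tilde r^\ta<r^\ta$, then all Nash flows $x$ of $G$ and $\tilde x$ of $\tilde G$ satisfy
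\begin{equation}
\cL(x)\le\cL(\tilde x).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:Converse}
Suppose the network is series-parallel but not SLI, and both types may use every route.
There are affine latencies with nonnegative coefficients such that, for $r^\ta=0.115$ and every $\tilde r^\ta\in[0,r^\ta)$, all Nash flows $x$ of $G$ and $\tilde x$ of $\tilde G$ satisfy
\begin{equation}
\cL(x)>\cL(\tilde x).
\end{equation}
\end{theorem}

Thus the statement in~\cite{HB} holds for all latencies and fractions on a given series-parallel network if and only if that network is SLI.
On the remaining networks it cannot be rescued by taking the change in population smaller, by selecting favorable equilibria, by assuming affine latencies, or by comparing only with wholly selfish traffic.

\section{Proof of Theorem~\ref{thm:Main}}\label{sec:Proof}

The work lies in the LI case, which takes three steps.
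\begin{enumerate}
\item Lemma~\ref{lem:Tree} draws the routes as the leaves of a tree and splits the change from $x$ to $\tilde x$ into transfers between leaves.
\item Lemmas~\ref{lem:Opposite} and~\ref{lem:Signs} determine the signs of two potentials on that tree.
\item These signs show that no transfer leads to a route of lower marginal cost at $x$, and convexity gives the theorem.
\end{enumerate}
For the three lemmas, fix an LI network and Nash flows $x,\tilde x$ with $\tilde r^\ta<r^\ta$.

\begin{lemma}\label{lem:Tree}
There is a rooted tree $T$ with edge set $E$ whose root-to-leaf paths are exactly the routes.
Moreover, $(\tilde x_p)_p$ is obtained from $(x_p)_p$ by finitely many \emph{transfers}.
A transfer $(p,q)$ moves a mass $w_{pq}>0$ from a route $p$ with $x_p>0$ to a route $q$ with $\tilde x_q>0$, where
\begin{equation}\label{eq:transfer}
\tilde x_e<x_e\ \text{ on } p\setminus q,\qquad \tilde x_e>x_e\ \text{ on } q\setminus p.
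\end{equation}
\end{lemma}

Identify each route with its leaf.
For a vertex $v$ of $T$, let $[v]$ be the set of edges between the root and $v$, and define the \emph{potentials}
\begin{equation}
\pi^\theta(v)=\Lambda_\theta(x)-\Lambda_\theta(\tilde x)+\sum_{e\in[v]}\big(\ell_e^\theta(\tilde x_e)-\ell_e^\theta(x_e)\big).
\end{equation}
At a leaf $p$, the potential is the change from $x$ to $\tilde x$ in the nonnegative excess cost $\ell_p^\theta-\Lambda_\theta$.
Hence \eqref{eq:Nash}, the alternative in \eqref{eq:flat}, and \eqref{eq:transfer} give, respectively:
\begin{itemize}
\item[(P1)] If $x_p^\theta>0$ then $\pi^\theta(p)\ge0$. If $\tilde x_p^\theta>0$ then $\pi^\theta(p)\le0$.
\item[(P2)] Across any edge of $T$, the two potentials both rise strictly, both fall strictly, or are both unchanged.
\item[(P3)] For each transfer $(p,q)$, both potentials are nondecreasing along the tree path from $p$ to $q$.
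\end{itemize}
For (P3), note that this path first removes the edges of $p\setminus q$ from the sum and then adds those of $q\setminus p$.

\begin{lemma}\label{lem:Opposite}
If there is at least one transfer, then $\pi^\ta(v)\,\pi^\ts(v)\le0$ at every vertex $v$.
\end{lemma}

Lemma~\ref{lem:Opposite} treats the two types alike.
The loss of altruists decides which potential has which sign.

\begin{lemma}\label{lem:Signs}
If there is at least one transfer, then $\pi^\ts(v)\le0\le\pi^\ta(v)$ at every vertex $v$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:Main}:}
A Nash flow on a series of networks induces a Nash flow, with the same masses, on each of them.
Otherwise a used route could be made cheaper by replacing one segment.
Since total latency adds over the series, we may assume that the network is LI.

We claim that every transfer $(p,q)$ satisfies
\begin{equation}\label{eq:claim}
\ell_p^\ta(x)\le\ell_q^\ta(x).
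\end{equation}
If $x_p^\ta>0$, this is \eqref{eq:Nash}.
Otherwise $x_p^\ts>0$, and (P1), (P3) and Lemma~\ref{lem:Signs} give
\[
0\le\pi^\ts(p)\le\pi^\ts(q)\le0.
\]
By (P3), $\pi^\ts$ is then constant along the tree path from $p$ to $q$.
Each edge of that path changes its load but not its latency, so \eqref{eq:flat} gives $\ell_e^\ta(x_e)=\ell_e^\ts(x_e)$.
These are all the edges on which $p$ and $q$ differ.
Therefore
\[
\ell_q^\ta(x)-\ell_p^\ta(x)=\ell_q^\ts(x)-\ell_p^\ts(x)\ge0,
\]
where the inequality holds because $x_p^\ts>0$.
This proves \eqref{eq:claim}.
By convexity,
\begin{align*}
\cL(\tilde x)-\cL(x)&\ge\sum_{e\in E}\ell_e^\ta(x_e)(\tilde x_e-x_e)\\
&=\sum_{(p,q)}w_{pq}\big(\ell_q^\ta(x)-\ell_p^\ta(x)\big)\ge0,
\end{align*}
where the last sum runs over the transfers and may be empty.\hfill$\blacksquare$

\section{Every Other Series-Parallel Network Admits Perversity}\label{sec:Counter}

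We first treat one network and then carry the example to the rest.

\subsection{A Network with Five Edges}\label{sec:Five}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small]
\node[circle,draw] (o) at (0,0) {$o$};
\node[circle,draw] (m) at (3.3,0) {};
\node[circle,draw] (t) at (6.6,0) {$t$};
\draw[->] (o) to[bend left=50] node[above] {$e_0:\ y+0.21$} (t);
\draw[->] (o) to[bend left=18] node[above] {$e_1:\ y$} (m);
\draw[->] (o) to[bend right=25] node[below] {$e_2:\ 3y+0.04$} (m);
\draw[->] (m) to[bend left=18] node[above] {$e_3:\ y$} (t);
\draw[->] (m) to[bend right=25] node[below] {$e_4:\ y+0.24$} (t);
\end{tikzpicture}
\caption{The series-parallel network $W$, with latencies at load $y$. All five routes are open to both types. Equilibrium total latency is $0.73$ with no altruists and exactly $0.73007$ with altruistic mass $0.115$.}
\label{fig:W}
\end{figure}

Let $W$ be the network of Figure~\ref{fig:W}.
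For $\tau\in[0,1]$, define a flow $x(\tau)$ as follows, with masses and costs given in thousandths:
\[
\begin{array}{c|c|c}
\text{route}&\text{mass}&\text{type}\\\hline
e_0&520-2\tau&\text{selfish}\\
(e_1,e_3)&360+\tau&\text{selfish}\\
(e_1,e_4)&10-4\tau&\text{selfish}\\
(e_2,e_4)&110+5\tau&\text{altruistic}
\end{array}
\]
The route $(e_2,e_3)$ is unused.
The edge loads and costs are
\[
\begin{array}{c|c|c|c}
e&x_e&\ell_e^\ts&\ell_e^\ta\\\hline
e_0&520-2\tau&730-2\tau&1250-4\tau\\
e_1&370-3\tau&370-3\tau&740-6\tau\\
e_2&110+5\tau&370+15\tau&700+30\tau\\
e_3&360+\tau&360+\tau&720+2\tau\\
e_4&120+\tau&360+\tau&480+2\tau
\end{array}
\]
The three selfish routes have latency $730-2\tau$, and the two routes through $e_2$ have latency $730+16\tau$.
For altruists, $e_2$ is cheaper than $e_1$ and $e_4$ is cheaper than $e_3$.
Their route costs $1180+32\tau$, which is also below the cost $1250-4\tau$ of $e_0$.
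Hence $x(\tau)$ is a Nash flow.

In the original units, its altruistic mass is $0.11+0.005\tau$, and
\begin{align}
\cL(x(\tau))&=0.73-0.002\tau+(0.11+0.005\tau)(0.018\tau)\nonumber\\
&=0.73007-10^{-5}(1-\tau)(7+9\tau).\label{eq:value}
\end{align}
At $\tau=0$ all five routes have the same latency, so any part of the altruists can be relabeled selfish.
This gives a Nash flow with total latency $0.73$ for every altruistic mass in $[0,0.11]$.

All Nash flows of any one of these games have the same edge loads.
This is known~\cite{Sekar,YiWei}, and can be checked directly.
Let $f,g$ be two Nash flows and let $\alpha_e>0$ be the slope of $\ell_e$.
By \eqref{eq:Nash}, $\sum_e\ell_e^\theta(f_e)(f_e^\theta-g_e^\theta)\le0$, and likewise with $f$ and $g$ exchanged.
Since $\ell_e^\ts$ has slope $\alpha_e$ and $\ell_e^\ta$ has slope $2\alpha_e$, adding the two inequalities gives
\[
\sum_e\alpha_e(f_e-g_e)(f_e^\theta-g_e^\theta)\le0
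\]
for each type.
Summing over types yields $\sum_e\alpha_e(f_e-g_e)^2\le0$, so $f_e=g_e$ on every edge.

By \eqref{eq:value}, equilibrium total latency is therefore $0.73007$ at altruistic mass $0.115$ and strictly smaller at every smaller mass.
This proves Theorem~\ref{thm:Converse} for $W$ and refutes~\cite[Theorem 3.1]{HB}.

The mechanism is visible in the tables.
Additional altruists on $e_2$ relieve $e_1$, which draws selfish traffic away from $e_0$.
Half of the added load in the second stage falls on $e_3$, whose marginal cost is high.

The example also locates an error in the argument of~\cite{HB}.
Lemma 4.3 of that paper asserts that $\tilde x_q\ge x_q$ whenever $x_q^\ts>0$.
In $x=x(1)$, the route $q=(e_1,e_3)$ carries selfish mass $0.361$.
With fewer altruists, the entire load on $e_3$ is below $0.361$.

\subsection{All Remaining Networks}

Say that a network $N$ \emph{contains} a network $M$ if the edges of $M$ can be identified with distinct edges of $N$, and the other edges of $N$ labeled \emph{free} or \emph{blocked}, with the following property.
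Omitting free edges gives a bijection from the routes of $N$ that avoid blocked edges to the routes of $M$.

\begin{lemma}\label{lem:Contains}
Every series-parallel network that is not SLI contains $W$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:Converse}:}
Apply Lemma~\ref{lem:Contains}.
Give the five identified edges the latencies in Figure~\ref{fig:W}, the free edges latency $0$, and the blocked edges latency $3$.
The route corresponding to $e_0$ costs either type at most $2.21$ under any flow, so no Nash flow uses a blocked edge.
Each Nash flow thus corresponds to a Nash flow on $W$ with the same masses and total latency, and Section~\ref{sec:Five} applies.\hfill$\blacksquare$

\section{CONCLUSIONS}\label{sec:Conclusion}

Opening every route of a series-parallel network to all drivers does not ensure that altruism helps.
Under such access, and with nondecreasing, convex, continuously differentiable latencies, the series-parallel networks on which more altruism never raises total latency are exactly the SLI networks.
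The harm in our counterexample is small, and we have not tried to maximize it.
How large it can be on series-parallel networks with full route access is a question we leave open.

\section*{APPENDIX}

\textit{Proof of Lemma~\ref{lem:Tree}:}
Build $T$ by following Definition~\ref{def:LI}.
A single edge joins a root to a leaf; the root is never counted as a leaf.
For a parallel composition, merge the two roots.
To add an edge in series, join a new root to the old one by that edge.
Each operation preserves the correspondence between routes and root-to-leaf paths.

Now direct each edge away from the root if $\tilde x_e>x_e$ and toward the root if $\tilde x_e<x_e$, and let it carry $|\tilde x_e-x_e|$.
This quantity is conserved at every vertex that is not a leaf, including the root, because $x$ and $\tilde x$ have the same total mass.
A tree has no cycles, so the usual flow decomposition writes it as a positive combination of directed paths between leaves.
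A directed path from $p$ to $q$ moves toward the root along $p\setminus q$ and away from it along $q\setminus p$, which is \eqref{eq:transfer}.
Finally, the edge at a leaf belongs to that leaf's route alone.
Hence these paths account for the change in every route flow, and $x_p>\tilde x_p\ge0$ and $\tilde x_q>x_q\ge0$.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Opposite}:}
Suppose $v$ lies on the tree path of a transfer $(p,q)$.
Some type uses $p$ in $x$, and its potential at $v$ is nonnegative by (P1) and (P3).
Some type uses $q$ in $\tilde x$, and its potential at $v$ is likewise nonpositive.
So the potentials at $v$ are neither both negative nor both positive.

From any other vertex, walk to the nearest vertex on a transfer path.
The edges crossed lie on no transfer path, so their loads are unchanged and both potentials are constant along the walk.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Signs}:}
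Call $v$ \emph{good} if $\pi^\ts(v)\le0\le\pi^\ta(v)$.
Let $Z$ be the set of leaves with $\pi^\ta\ge0$.
By (P1) it carries all altruists in $x$, and by (P3) every transfer that starts in $Z$ ends in $Z$.
Thus
\[
\sum_{p\in Z}\tilde x_p\ \ge\ \sum_{p\in Z}x_p\ \ge\ r^\ta\ >\ \tilde r^\ta.
\]
Some leaf in $Z$ must therefore carry selfish traffic in $\tilde x$, and it is good by (P1).

Now step from a good vertex to a neighbor $v$, and apply (P2).
If both potentials rise, then $\pi^\ta(v)>0$, so $\pi^\ts(v)\le0$ by Lemma~\ref{lem:Opposite}.
If both fall, then $\pi^\ts(v)<0$, so $\pi^\ta(v)\ge0$ by the same lemma.
Otherwise neither changes.
In each case $v$ is good.
Since $T$ is connected, every vertex is good.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Contains}:}
We use three observations.
\begin{itemize}
\item[(a)] Every network contains a single edge: choose a route, keep one of its edges, free the rest of the route, and block all other edges.
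\item[(b)] A composition contains whatever either part contains. In parallel, block the other part. In series, free one route of the other part and block its remaining edges.
\item[(c)] If $N_1,N_2$ contain $M_1,M_2$, then a composition of $N_1,N_2$ contains the same composition of $M_1,M_2$.
\end{itemize}
Let $D$ consist of two parallel edges, and let $D^2$ be two copies of $D$ in series, so that $W$ is $D^2$ in parallel with an edge.
A \emph{chain} is a series of one or more single edges.
Each of the next three claims follows by induction on the number of edges.

\emph{A network that is not a chain contains $D$.}
For a parallel composition, use (a) and (c).
In a series composition, one part is not a chain, and (b) applies.

\emph{A network that is not LI contains $D^2$.}
If one of its two parts is not LI, use (b).
Otherwise the composition is in series and neither part is a chain, since the network would be LI in any other case.
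Both parts then contain $D$, and (c) applies.

\emph{A network that is not SLI contains $W$.}
In a series composition, one part is not SLI, and (b) applies.
In a parallel composition, one part is not LI and so contains $D^2$.
Then (a) and (c) give $W$.\hfill$\blacksquare$

\end{document}
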